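# Sharp Galerkin Error Asymptotics for Multi-layered Gaussian Priors in Bayesian Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines the discretization error of multi-layered Gaussian priors given by a chain of Matérn-type stochastic partial differential equations in dimension $d\le3$. Emzir, Lasanen, Purisha, Roininen and Särkkä proved that the Fourier–Galerkin approximation converges in probability in $L^2$, without a rate. We remove their growth conditions and prove almost sure convergence in Hölder norms, with the sharp exponent. For twice continuously differentiable link functions and frequency cut-off $n$, we show that the $L^2$ error has exact order $n^{-(2-d/2)}$ and identify its limit distribution. We then find the rate in the metric of convergence in probability and in a Wasserstein distance between posteriors. For links of polynomial growth it is again $n^{-(2-d/2)}$, and the Galerkin posterior attains the best possible constant. For the exponential link with $J\ge2$ hyperprior layers it is $\exp(-(\gamma+o(1))(\log_Jn)^2)$, where $\log_J$ is the $J$-fold logarithm and $\gamma$ is explicit.

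## 1. Introduction

A Bayesian inverse problem for an unknown function is posed with a prior on a function space, but it is solved with a finite-dimensional substitute for that prior [17]. The accuracy of the computed posterior therefore depends on the accuracy of this substitution. For Gaussian priors of Matérn type, a standard method is to write the field as the solution of an elliptic stochastic partial differential equation (SPDE) and to discretize the equation [13].

Unknowns with both edges and flat regions call for a length-scale that varies in space. Roininen et al. [15] generate the length-scale from a second random field. Repeating this step produces a deep, or multi-layered, Gaussian prior [7]. We consider the version of Emzir et al. [8],

$$-\Delta u_i+\kappa(u_{i-1})^2u_i=\beta_i^{1/2}\kappa(u_{i-1})^{\nu}w_i,\qquad i=0,\dots,J,\tag{1}$$

on the torus of dimension $d\le3$. Here $\nu=2-d/2$, the $w_i$ are independent white noises, the link function $\kappa$ is positive, and $u_{-1}$ is a constant.

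Let $u^n=(u^n_0,\dots,u^n_J)$ be the Galerkin approximation with frequencies up to $n$ in each variable. The main theorem of [8], Theorem 3.6 there, assumes that $\kappa\in C^1$ and that $\kappa$ and $|\kappa'|$ have two-sided exponential bounds. It states that $u^n\to u$ in probability in $L^2$, that is,

$$\tau_n:=\mathbb E\min(1,\|u-u^n\|_{L^2})\longrightarrow0.\tag{2}$$

Weak convergence of priors and posteriors follows. No rate is given.

Rates are well understood for a single layer with deterministic coefficients; see Bolin, Kirchner and Kovács [3] and Cox and Kirchner [5]. For several layers, Latz, Teckentrup and Urbainczyk [12] develop finite element and rational approximation algorithms. Broukal, Feischl and Osborne [4] prove high-probability bounds for wavelet compression of a different, kernel-based Matérn hierarchy. Their main theorem compares two finite-dimensional chains at a fixed resolution, with constants that depend on the resolution. To our knowledge, no rate in (2) was known for $J\ge1$.

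The contribution of this article is a sharp description of the error.

- **Sample paths (Theorem 3.5).** No growth condition is needed. For every continuous positive $\kappa$, convergence in probability holds in $C^\alpha$ for all $\alpha<\nu$. For locally Lipschitz $\kappa$, and so under the hypotheses of [8], it holds almost surely. If moreover $d\ge2$ or $\kappa\in C^2$, the error is almost surely $n^{-(\nu-\alpha)+o(1)}$.
- **Limit distribution (Theorem 3.7).** For $\kappa\in C^2$, the variable $n^\nu\|u-u^n\|_{L^2}$ converges in distribution to an explicit positive limit. The unresolved frequencies of each layer act on the next layer as a new, independent white noise.
- **Rate in (2) (Theorem 3.11).** For links of polynomial growth, $n^\nu\tau_n$ has a finite positive limit. For $\kappa=\exp$, the link used in the algorithm of [8], and $J\ge2$, we prove
$$\log\tau_n\sim-\frac{2\kappa_0^d}{d^2\beta_0}(\log_Jn)^2,\qquad\kappa_0=\kappa(u_{-1}).$$
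Thus $\tau_n$ decays more slowly than any power of $n$, although almost every sample converges at a polynomial rate.
- **Posteriors (Theorem 4.2).** The same two rates hold for the posterior. In the polynomial case we find the exact constant, and no measure on the Galerkin space has a smaller one.

We keep from [8] the strategy of conditioning on the earlier layers. Obtaining pathwise rates by localization goes back to Gyöngy [9]. Limit errors driven by an additional independent noise are classical for the Euler scheme [11] and have been studied for parabolic SPDEs in [10]. Improving a numerical scheme through a better coupling, in particular by rotating the noise, is also an idea from stochastic differential equations [1, 6]. The observation that depth makes tails heavier appears in [14], and our comparison of posteriors is of the type used in [16].

Section 2 defines the approximation. Section 3 contains the convergence analysis, Section 4 treats the posterior, and Section 5 concludes.

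### 1.1. Notation

We work with real functions on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $\phi_k(x)=e^{2\pi\mathrm ik\cdot x}$, $\lambda_k=4\pi^2|k|^2$ and $\Lambda=(1-\Delta)^{-1}$. The space $H_n$ consists of the trigonometric polynomials with frequencies $|k|_\infty\le n$. Its dimension $(2n+1)^d$ is called $2N+1$ in [8]. The orthogonal projection onto $H_n$ is $P_n$, and $Q_n=I-P_n$. The Fejér operator with range $H_n$ is $F_n$.

The symbol $\|\cdot\|$ denotes the $L^2$ norm, also for vectors of fields, or the operator norm on $L^2$. A function is identified with its multiplication operator. We write $\bar v$ for the mean of $v$, $\operatorname{osc}v=\max v-\min v$, and $\mathcal E_m(f)_p$ for the $L^p$ distance from $f$ to $H_m$. Jackson's inequality gives $\mathcal E_m(f)_\infty\le C(1+m)^{-s}\|f\|_{C^s}$.

For an operator $A$ on $L^2$, let $[A]_2$ be its Hilbert–Schmidt norm and $[A]_\infty$ its norm from $L^2$ to $C(\mathbb T^d)$. These are the $L^2$ and $L^\infty$ norms of $x\mapsto\|A(x,\cdot)\|$, where $A(x,y)$ is the kernel. Hence, for $p\in\{2,\infty\}$,

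$$[A]_2\le[A]_\infty,\qquad[AB]_p\le[A]_p\|B\|,\qquad[Ag]_2\le[A^*]_\infty\|g\|.\tag{3}$$

When $[A^*]_\infty<\infty$, the last inequality defines the operator $Ag$ for every $g\in L^2$.

We use $O_P$ and $o_P$ for orders in probability as $n\to\infty$, and $\Rightarrow$ for convergence in distribution. The constants $c,C>0$ may depend on the model, but never on $n$.

## 2. Finite-dimensional approximations

Throughout, $\kappa:\mathbb R\to(0,\infty)$ is continuous and $\beta_i>0$. Put $a(t)=\kappa(t)^2$ and $b_i(t)=\beta_i^{1/2}\kappa(t)^\nu$. The Galerkin system of [8, Section 3] asks for $u_i^n\in H_n$ such that

$$-\Delta u_i^n+P_n\big(a(u^n_{i-1})u_i^n\big)=P_n\big(b_i(u^n_{i-1})P_nw_i\big),\qquad u^n_{-1}=u_{-1}.\tag{4}$$

For a continuous function $v$, define the self-adjoint operators

$$R(v)=(-\Delta+a(v))^{-1},\qquad R_n(v)=\big(P_n(-\Delta+a(v))|_{H_n}\big)^{-1}P_n,$$

and put $S_i(v)=R(v)b_i(v)$ and $S_{i,n}(v)=R_n(v)b_i(v)P_n$. For a Hilbert–Schmidt operator $A$ and a white noise $w$, let $Aw=\sum_k\widehat w(k)A\phi_k$. The bounded weak solution of (1), see [8, Lemma 3.3], and the solution of (4) are

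$$u_i=S_i(u_{i-1})w_i,\qquad u_i^n=S_{i,n}(u^n_{i-1})w_i.$$

Let $\mathcal F_i=\sigma(w_0,\dots,w_i)$. Both operators are $\mathcal F_{i-1}$-measurable, so the two fields are jointly Gaussian given $\mathcal F_{i-1}$.

We split the error $e_i^n=u_i-u_i^n$ into two orthogonal parts,

$$n^\nu e_i^n=X_i^n+V_i^n,\qquad X_i^n=n^\nu Q_nu_i,\qquad V_i^n=n^\nu(P_nu_i-u_i^n).\tag{5}$$

The first part is the truncation error of layer $i$. The second is the error inside $H_n$. The size of the first will be described by

$$c_d^2=\frac1{(2\pi)^4}\int_{|z|_\infty>1}\frac{dz}{|z|^4},\qquad\Theta(u)=c_d\Big(\sum_{i=0}^J\|b_i(u_{i-1})\|^2\Big)^{1/2}.\tag{6}$$

## 3. Convergence analysis

### 3.1. Pathwise convergence

We first record the Gaussian estimates that turn operator bounds into bounds on fields.

**Lemma 3.1.** *Let $w$ be a white noise and $A$ a deterministic Hilbert–Schmidt operator. For $t>0$ and bounded $\psi$,*

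$$\mathbb P(\|Aw\|>t[A]_2)\le2e^{-ct^2},\qquad\operatorname{Var}\langle\psi Aw,Aw\rangle\le2\|\psi\|_\infty^2\|A\|^2[A]_2^2.\tag{7}$$

*If $A:L^2\to H^2$ is bounded, $0\le\alpha<\nu$ and $\alpha/\nu<\theta\le1$, then, with $c=c(d,\alpha,\theta)$,*

$$\mathbb P\big(\|Aw\|_{C^\alpha}>t[A]_\infty^{1-\theta}\|A\|_{L^2,H^2}^\theta\big)\le2e^{-ct^2}.\tag{8}$$

*Proof.* The norm of a centred Gaussian vector has sub-Gaussian tails on the scale of its expectation [2]. Also $\mathbb E\|Aw\|^2=[A]_2^2$, and the variance in (7) equals $2[A^*\psi A]_2^2$. This proves (7).

Choose $s<\nu$ such that $\theta s>\alpha$ and neither $s$ nor $\theta s$ is an integer. The embedding $H^2\subset C^s$ and interpolation give

$$\|A\|_{L^2,C^{\theta s}}\le C[A]_\infty^{1-\theta}\|A\|^\theta_{L^2,H^2}=:\sigma.$$

If $\theta s<1$, the standard deviations of $Aw(x)$ and $Aw(x)-Aw(y)$ are thus at most $\sigma$ and $\sigma|x-y|^{\theta s}$. If $\theta s>1$, the same holds for the derivative, with exponent $\theta s-1$. Kolmogorov's continuity theorem gives $\mathbb E\|Aw\|_{C^\alpha}\le C\sigma$, and (8) follows. ∎

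When comparing two inputs $v$ and $\tilde v$ of layer $i$, we use the abbreviations

$$a=a(v),\quad b=b_i(v),\quad R=R(v),\quad S=S_i(v),$$
$$\tilde a=a(\tilde v),\quad\tilde b=b_i(\tilde v),\quad R_n=R_n(\tilde v),\quad S_n=S_{i,n}(\tilde v).$$

Given a parameter $K\ge2$, we write $x\lesssim y$ for $x\le CK^Cy$.

**Lemma 3.2.** *Suppose that $a,\tilde a,b,\tilde b$ take values in $[1/K,K]$. Then, for $m\ge0$,*

$$\|R\|_{L^2,H^2}+\|R_n\|_{L^2,H^2}\lesssim1,\qquad[Q_mR]_\infty+[RQ_m]_\infty+[R_nQ_m]_\infty\lesssim(1+m)^{-\nu}.\tag{9}$$

*Moreover,*

$$P_nS-S_n=R_n\big\{(b-\tilde b)-(a-\tilde a)S-\tilde aQ_nS+\tilde bQ_n\big\},\tag{10}$$

$$[R_n\tilde bQ_n]_2^2\lesssim\sum_{j=0}^n(1+j)^{-2\nu-1}\|Q_{n-j}\tilde b\|^2,\tag{11}$$

*and, for $p\in\{2,\infty\}$,*

$$[S-S_n]_p\lesssim n^{-\nu}+\|a-\tilde a\|_p+\|b-\tilde b\|_p+\mathcal E_{\lfloor n/2\rfloor}(\tilde b)_p.\tag{12}$$

*Finally, $[R-R_n]_\infty\lesssim n^{-\nu}+\|a-\tilde a\|_\infty$.*

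*Proof.* The energy estimate gives $\|R_n\|\le K$, and $-\Delta R_n=P_n(I-\tilde aR_n)$. The same holds for $R$, which proves the first part of (9). For the second part, use

$$[Q_m\Lambda]_\infty^2=\sum_{|k|_\infty>m}(1+\lambda_k)^{-2}\le C(1+m)^{-2\nu}$$

together with $Q_mR=Q_m\Lambda(1-\Delta)R$ and the resolvent identities

$$R=(I-R(a-1))\Lambda,\qquad R_n=(I-R_n(\tilde a-1))P_n\Lambda.$$

Projecting the equation for $g=Sf$ onto $H_n$ gives $P_ng=R_n(bf-(a-\tilde a)g-\tilde aQ_ng)$. Subtracting $S_nf=R_n(\tilde bf-\tilde bQ_nf)$ proves (10).

By the resolvent identity for $R_n$,

$$[R_n\tilde bQ_n]_2^2\lesssim[Q_n\tilde b\Lambda P_n]_2^2=\sum_{|k|_\infty\le n}(1+\lambda_k)^{-2}\|Q_n(\tilde b\phi_k)\|^2.$$

If $|k|_\infty=j$, then $\|Q_n(\tilde b\phi_k)\|\le\|Q_{n-j}\tilde b\|$. There are at most $C(1+j)^{d-1}$ such $k$, so (11) follows.

By (3) and (9), the operator $Q_nS$ and the first three terms of (10) satisfy the bound in (12). It remains to treat $R_n\tilde bQ_n$. For $p=2$, split (11) at $j=n/2$. For $p=\infty$, let $m=\lfloor n/2\rfloor$ and let $\psi\in H_m$ be a best uniform approximation of $\tilde b$. Then $\|\psi\|_\infty\le2K$ and

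$$R_n\tilde bQ_n=R_n(\tilde b-\psi)Q_n+R_nQ_m\psi Q_n,$$

so (9) applies.

The argument uses no relation between the four coefficients. The last assertion is therefore the case $b=\tilde b=1$ of (12). ∎

We next localize on the size of the layers. Let $\kappa$ be locally Lipschitz. Put $\rho=\nu$ if $\kappa\in C^2$, and $\rho=\min(\nu,1)$ otherwise. For $M\ge|u_{-1}|$, let $K(M)\ge2+M$ be a bound on $[-M,M]$ for $\kappa$, $1/\kappa$ and the Lipschitz constant of $\kappa$, and also for $|\kappa''|$ if $\kappa\in C^2$. Define

$$\Omega_i=\{\|u_j\|_\infty\le M\text{ and }\|u_j^n\|_\infty\le M\text{ for all }j<i\},\qquad G_M=\{\max_{j<J}\|u_j\|_\infty\le M-1\}.$$

The events $\Omega_i$ depend on $n$ and $M$. They decrease in $i$, and $\Omega_i\in\mathcal F_{i-1}$.

**Lemma 3.3.** *Let $\kappa$ be locally Lipschitz, $1\le q<\infty$, $0\le\alpha<\nu$ and $s<\rho(1-\alpha/\nu)$. With $K=K(M)$ and constants independent of $M$ and $n$,*

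$$\big(\mathbb E\,1_{\Omega_i}\|e_i^n\|_{C^\alpha}^q\big)^{1/q}\lesssim n^{-s},\qquad\mathbb P(G_M\setminus\Omega_J)\lesssim n^{-2}.\tag{13}$$

*If $\kappa\in C^2$, then also*

$$\big(\mathbb E\,1_{\Omega_i}\|e_i^n\|^q\big)^{1/q}\lesssim n^{-\nu}.\tag{14}$$

*Proof.* We prove the moment bounds by induction on $i$, taking $v=u_{i-1}$ and $\tilde v=u^n_{i-1}$. For $i=0$ the two inputs are the same constant, and only the term $n^{-\nu}$ remains in (12).

Let $0<r<\rho$. On $\Omega_i$ we have $\|b\|_{C^r}\lesssim(1+\|v\|_{C^r})^2$. Thus (12) and Jackson's inequality give

$$[S-S_n]_\infty\lesssim\|e^n_{i-1}\|_\infty+n^{-r}(1+\|v\|_{C^r})^2.$$

By (8) and (9), every moment of $1_{\Omega_{i-1}}\|v\|_{C^r}$ is $\lesssim1$. The induction hypothesis with $\alpha=0$ then shows that $1_{\Omega_i}[S-S_n]_\infty$ has $L^q(\mathbb P)$ norm $\lesssim n^{-r}$. Apply (8) to $e_i^n=(S-S_n)w_i$, conditionally on $\mathcal F_{i-1}$. This gives the first bound in (13) with $s=r(1-\theta)$, and every admissible $s$ is covered.

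On $G_M\setminus\Omega_J$ there is a first index $i<J$ with $\|u_i^n\|_\infty>M$. For this index, $\Omega_i$ holds and $\|e_i^n\|_\infty>1$. Markov's inequality with large $q$ gives the second bound in (13).

Now let $\kappa\in C^2$. The identity $\int(\partial_jf)^4=-3\int f(\partial_jf)^2\partial_j^2f$ gives the Gagliardo–Nirenberg inequality below, which we use together with the chain rule:

$$\|\nabla f\|_4^2\le C\|f\|_\infty\|\Delta f\|,\qquad\Delta\tilde b=b_i'(\tilde v)\Delta\tilde v+b_i''(\tilde v)|\nabla\tilde v|^2.\tag{15}$$

Hence $\mathcal E_{\lfloor n/2\rfloor}(\tilde b)_2\le Cn^{-2}\|\Delta\tilde b\|\lesssim n^{-2}\|\Delta\tilde v\|$ on $\Omega_i$, and (12) becomes

$$[S-S_n]_2\lesssim n^{-\nu}+\|e^n_{i-1}\|+n^{-2}\|\Delta u^n_{i-1}\|.$$

On $\Omega_{i-1}$, the operator $\Delta S_{i-1,n}(u^n_{i-2})$ has norm $\lesssim1$ and rank at most $(2n+1)^d$. By (7), the $L^q(\mathbb P)$ norm of $1_{\Omega_{i-1}}\|\Delta u^n_{i-1}\|$ is therefore $\lesssim n^{d/2}$. Since $d/2-2=-\nu$, a second use of (7) completes the induction for (14). ∎

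The lower bounds come from the truncation error, whose energy has a limiting density.

**Lemma 3.4.** *Almost surely, $\|X_i^n\|\to c_d\|b_i(u_{i-1})\|$. For every random continuous function $\psi$,*

$$\int\psi\,(X_i^n)^2\longrightarrow c_d^2\int\psi\,b_i(u_{i-1})^2\quad\text{in probability}.\tag{16}$$

*Proof.* Condition on $\mathcal F_{i-1}$ and first let $\psi$ be deterministic. The operator $T_n=n^\nu Q_n\Lambda$ has norm at most $Cn^{-d/2}$, and

$$X_i^n=T_nbw_i+T_n((1-a)u_i).$$

The second term tends to zero in $L^2$ almost surely.

Let $t_n$ be the convolution kernel of $T_n$. The Fourier coefficient of $t_n^2$ at $l$ is

$$n^{2\nu}\sum_{|k|_\infty>n,\ |k+l|_\infty>n}(1+\lambda_k)^{-1}(1+\lambda_{k+l})^{-1}.$$

For fixed $l$, this Riemann sum converges to $c_d^2$. The positive measures $t_n^2\,dx$ therefore converge weakly to $c_d^2\delta_0$. The conditional mean of $\int\psi(T_nbw_i)^2$ is

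$$\iint\psi(x)t_n(x-y)^2b(y)^2\,dx\,dy\longrightarrow c_d^2\int\psi b^2,$$

and its conditional variance is $O(n^{-d})$ by (7). This proves (16) for deterministic $\psi$.

For $\psi=1$, Chebyshev's inequality and the Borel–Cantelli lemma give almost sure convergence along the squares $n=j^2$. Since $\|Q_nu_i\|$ is monotone in $n$, the whole sequence converges.

Finally, a random $\psi$ is a limit in probability, in the uniform norm, of random functions taking finitely many values. As $\|X_i^n\|=O_P(1)$, (16) extends to it. ∎

**Theorem 3.5.** *Let $d\le3$, $0\le\alpha<\nu$ and $0\le i\le J$.*

1. *If $\kappa$ is continuous and positive, then $\|u_i-u_i^n\|_{C^\alpha}\to0$ in probability.*
2. *If $\kappa$ is also locally Lipschitz, the convergence is almost sure.*
3. *If in addition $d\ge2$ or $\kappa\in C^2$, then almost surely $\|u_i-u_i^n\|_{C^\alpha}=n^{-(\nu-\alpha)+o(1)}$.*

*Proof.* Suppose that $\|e^n_{i-1}\|_\infty=o_P(1)$, which is trivial for $i=0$. Then Lemma 3.2 applies with $K=O_P(1)$. By continuity of $\kappa$ and the Weierstrass theorem, the right side of (12) with $p=\infty$ is $o_P(1)$. A conditional application of (8) proves part 1 by induction.

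For locally Lipschitz $\kappa$, fix $M$. By (13) and the Borel–Cantelli lemma, almost surely on $G_M$ the event $\Omega_J$ holds for all large $n$. The moment bound in (13), with $q$ large, similarly gives $1_{\Omega_J}\|e_i^n\|_{C^\alpha}=O(n^{-s})$ almost surely for every $s<\rho(1-\alpha/\nu)$. The union of the events $G_M$ has probability one. This proves part 2. It also proves the upper bound in part 3, where $\rho=\nu$.

For the lower bound, $u_i^n\in H_n$ implies

$$\|Q_nu_i\|\le\mathcal E_n(e_i^n)_\infty\le Cn^{-\alpha}\|e_i^n\|_{C^\alpha},$$

and Lemma 3.4 applies. ∎

### 3.2. Limit distribution of the error

In this subsection $\kappa\in C^2$. For $i\ge1$ and $v=u_{i-1}$, the derivative of $S_i$ at $v$ in the direction $g\in L^2$ is the Hilbert–Schmidt operator

$$D_i(g)=R\,b_i'(v)g-R\,a'(v)g\,S.$$

By (3) and the resolvent identity, it depends continuously on $(v,g)\in C(\mathbb T^d)\times L^2$.

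We will use the following fact twice. If $[A]_\infty$ and $[B]_\infty$ are finite and $\psi$ is bounded, all possibly random but independent of $n$, then

$$[A^*\psi X^n_{i-1}B]_2\longrightarrow0\quad\text{almost surely}.\tag{17}$$

Indeed, $[A^*gB]_2^2=\iint g(x)g(y)k_A(x,y)k_B(x,y)\,dx\,dy$, where $k_A$ and $k_B$ are the bounded kernels of $AA^*$ and $BB^*$. This is the quadratic form of a compact operator. By Lemma 3.4, $X^n_{i-1}$ is bounded in $L^2$. It is also orthogonal to $H_n$, so it tends weakly to zero.

The next lemma linearizes the error of one layer. The main point is that the last term of (10) is negligible, although the bound for it in Lemma 3.3 has the same order as the other terms.

**Lemma 3.6.** *Let $i\ge1$ and $v=u_{i-1}$. For each $n$, let $\tilde v$ be a random field with the law of $u^n_{i-1}$, and suppose that $Y^n=n^\nu(P_nv-\tilde v)$ satisfies $\|Y^n\|=O_P(1)$. Then, in Hilbert–Schmidt norm,*

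$$n^\nu(P_nS-S_n)=D_i(Y^n)+R\,b_i'(v)X^n_{i-1}+o_P(1).\tag{18}$$

*Proof.* We have $n^\nu(v-\tilde v)=Y^n+X^n_{i-1}=O_P(1)$ in $L^2$. Theorem 3.5 gives $\|\tilde v\|_{C^{1/4}}=O_P(1)$, so $\|v-\tilde v\|_\infty=o_P(1)$ by interpolation. It follows that $[R-R_n]_\infty=o_P(1)$ and that

$$n^\nu(b-\tilde b)=b_i'(v)(Y^n+X^n_{i-1})+o_P(1)\quad\text{in }L^2,$$

and likewise for $a$. By (3), the first two terms of (10), multiplied by $n^\nu$, equal $D_i(Y^n+X^n_{i-1})+o_P(1)$. By (17), this is the right side of (18).

The third term of (10) satisfies

$$n^\nu[R_n\tilde aQ_nS]_2\le n^\nu[R_n]_2\|\tilde a\|_\infty\|Q_nS\|=O_P(n^{\nu-2}).$$

It remains to prove $[R_n\tilde bQ_n]_2=o_P(n^{-\nu})$.

The operator $\Delta S_{i-1,n}(u^n_{i-2})$ has norm $O_P(1)$. The projections $P_n$ and $P_n-P_{n-j}$ have ranks $O(n^d)$ and $O(n^{d-1})$ for fixed $j$. Since $\tilde v$ has the law of $u^n_{i-1}$, (7) gives

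$$\|\Delta\tilde v\|=O_P(n^{d/2}),\qquad\|Q_{n-j}\Delta\tilde v\|=O_P(n^{(d-1)/2}).\tag{19}$$

Fix $m$, and put $f=F_mv$ and $\psi=F_m(b_i'(v))$. Both lie in $H_m$. By (15),

$$\begin{aligned}\|Q_{n-j}\Delta\tilde b\|\le{}&\|b_i'(\tilde v)-\psi\|_\infty\|\Delta\tilde v\|+\|\psi\|_\infty\|Q_{n-j-m}\Delta\tilde v\|\\&+C\|b_i''(\tilde v)\|_\infty\big(\|\tilde v-f\|_\infty\|\Delta(\tilde v-f)\|+\|\nabla f\|_4^2\big).\end{aligned}$$

Divide by $n^{d/2}$, let $n\to\infty$, and then let $m\to\infty$. Using (19) and the uniform convergence of Fejér means, we obtain $\|Q_{n-j}\Delta\tilde b\|=o_P(n^{d/2})$. Hence $\|Q_{n-j}\tilde b\|=o_P(n^{-\nu})$ for each fixed $j$. Also $\|Q_{\lfloor n/2\rfloor}\tilde b\|=O_P(n^{-\nu})$, by (15) and (19).

Now multiply the sum in (11) by $n^{2\nu}$ and fix $j_0$. The terms $j\le j_0$ contribute $o_P(1)$. The terms $j_0<j\le n/2$ contribute at most $j_0^{-2\nu}O_P(1)$, uniformly in $j_0$. The remaining terms contribute at most

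$$\frac Cn\sum_{l\le n}\big(\|Q_lb\|^2+\|b-\tilde b\|^2\big)=o_P(1).$$

Letting $j_0\to\infty$ completes the proof. ∎

Let $\xi_1,\dots,\xi_J$ be white noises, independent of each other and of the $w_i$. Define $V_0=0$ and

$$V_i=D_i(V_{i-1})w_i+c_d\,R(u_{i-1})\,b_i'(u_{i-1})\,b_{i-1}(u_{i-2})\,\xi_i.\tag{20}$$

Equivalently, $V_i$ solves the linear SPDE

$$(-\Delta+a(u_{i-1}))V_i=b_i'(u_{i-1})\big(V_{i-1}w_i+c_db_{i-1}(u_{i-2})\xi_i\big)-a'(u_{i-1})V_{i-1}u_i.$$

**Theorem 3.7.** *Let $d\le3$ and let $\kappa\in C^2(\mathbb R)$ be positive. Then $(u,V^n)\Rightarrow(u,V)$ in $C(\mathbb T^d)^{J+1}\times L^2(\mathbb T^d)^{J+1}$, and*

$$n^\nu\|u-u^n\|\ \Rightarrow\ \Xi:=\big(\Theta(u)^2+\|V\|^2\big)^{1/2}\in(0,\infty).\tag{21}$$

*Proof.* Layer zero has constant coefficients, so $V_0^n=0$. Let $i\ge1$, and suppose that $\zeta^n=(u_j,V_j^n)_{j<i}$ converges in distribution to $\zeta=(u_j,V_j)_{j<i}$. We have $V_i^n=A_nw_i$, where $A_n$ is the operator (18) with $\tilde v=u^n_{i-1}$ and $Y^n=V^n_{i-1}$.

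By (18) and (3),

$$[A_n]_2=O_P(1),\qquad[Q_mA_n]_2\le[RQ_m]_\infty O_P(1)+o_P(1),$$

where the $O_P$ and $o_P$ terms do not depend on $m$. By (7) and (9), $V_i^n$ is bounded in probability, and $\lim_m\limsup_n\mathbb P(\|Q_mV_i^n\|>\varepsilon)=0$ for every $\varepsilon>0$. Thus $V_i^n$ is tight in $L^2$.

To identify the limit, fix $f,\varphi\in L^2$ and put

$$g_n=S^*f+D_i(V^n_{i-1})^*\varphi,\qquad\psi=b_i'(u_{i-1})R\varphi.$$

Given $\mathcal F_{i-1}$, the variable $\langle u_i,f\rangle+\langle V_i^n,\varphi\rangle$ is centred Gaussian with variance $\|g_n+\psi X^n_{i-1}\|^2+o_P(1)$. The product $\psi g_n$ is a continuous function of $\zeta^n$, so it is tight in $L^2$. Therefore

$$|\langle g_n,\psi X^n_{i-1}\rangle|\le\|Q_n(\psi g_n)\|\,\|X^n_{i-1}\|=o_P(1).$$

By (16), the conditional variance equals $\Gamma(\zeta^n)+o_P(1)$, where the continuous function $\Gamma$ is given by

$$\Gamma(\zeta^n)=\|g_n\|^2+c_d^2\|\psi\,b_{i-1}(u_{i-2})\|^2.$$

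For every bounded continuous $h$ we conclude that

$$\mathbb E\big[h(\zeta^n)e^{\mathrm i\langle u_i,f\rangle+\mathrm i\langle V_i^n,\varphi\rangle}\big]\longrightarrow\mathbb E\big[h(\zeta)e^{-\Gamma(\zeta)/2}\big]=\mathbb E\big[h(\zeta)e^{\mathrm i\langle u_i,f\rangle+\mathrm i\langle V_i,\varphi\rangle}\big].$$

The last equality follows from (20). Together with tightness, this completes the induction. Finally, (21) follows from (5) and Lemma 3.4. ∎

**Remark 1.** For every $\varphi\in L^2$ we obtain $n^\nu\langle u_i-u_i^n,\varphi\rangle\Rightarrow\langle V_i,\varphi\rangle$. Suppose that $\kappa'$ has no zeros, as in [8]. For $i\ge1$ and $\varphi\ne0$, the term containing $\xi_i$ makes this limit almost surely nonzero. Testing against a smooth function therefore does not improve the order of the error, except in layer zero.

### 3.3. Rate of convergence in probability

The quantity $\tau_n$ also feels the rare samples on which the constants above are large. We now determine how rare they are for the exponential link. In the next three lemmas $\kappa=\exp$, and

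$$\gamma=\frac{2\kappa_0^d}{d^2\beta_0}.$$

The mean $\bar u_0$ has law $N(0,\beta_0\kappa_0^{-d})$ and is independent of $u_0-\bar u_0$. Consequently,

$$\mathbb P(\bar u_0\le-2t/d)=e^{-(\gamma+o(1))t^2}\qquad(t\to\infty).\tag{22}$$

The bound $\|S_i(v)\|_{L^2,H^2}\le Ce^{C\|v\|_\infty}$ from Lemma 3.2 is too crude to identify $\gamma$. The following estimate shows that exponential growth of the pointwise variance requires a negative mean of $v$.

**Lemma 3.8.** *If $\|v\|_{C^{1/4}}\le L$ and $L\ge1$, then $[S_i(v)]_\infty\le CL^{4d}\max(1,e^{-d\bar v/2})$.*

*Proof.* We may take $\beta_i=1$. Put $\eta=e^v$ and $r=L^{-4}/8$. Then $e^{-1}\le\eta(x)/\eta(z)\le e$ whenever $|x-z|\le2r$. Since $S$ preserves positivity, it suffices to bound $Sf$ for $f\ge0$. We split $f$ according to the size of $\eta$.

*Suppose that $f$ is supported in $\{\eta\le1\}$.* Put $q=\min(\eta^2,1)$ and $\eta_*=\min(1,\max\eta)$. Integrating over a ball around a maximum point of $\eta$ gives $\bar q\ge cr^d\eta_*^2$. For $g\in H^1$ we have

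$$\bar q\,\bar g^2\le2\int qg^2+2\|g-\bar g\|^2.$$

Poincaré's inequality then gives $\bar q\|g\|^2\le C\int(|\nabla g|^2+qg^2)$. Thus $g=(-\Delta+q)^{-1}(\eta^\nu f)$ satisfies

$$\|g\|\le Cr^{-d}\eta_*^{\nu-2}\|f\|,\qquad\|\Delta g\|\le\|g\|+\|f\|.$$

The comparison principle gives $0\le Sf\le g$. Since $H^2\subset C(\mathbb T^d)$ and $\eta_*\ge\min(1,e^{\bar v})$,

$$\|Sf\|_\infty\le Cr^{-d}\max(1,e^{-d\bar v/2})\|f\|.$$

*Suppose that $f$ is supported in a closed ball $B(z,r)$ with $\eta_z:=\eta(z)\ge1$.* Let $g=Sf\ge0$. Testing its equation with $g$ gives $\|\eta g\|\le C\eta_z^{\nu-1}\|f\|$, so

$$\|g\|_{L^2(B(z,2r))}\le C\eta_z^{-d/2}\|f\|.$$

Outside $B(z,r)$ the function $g$ is subharmonic, so it attains its maximum at some $x_0\in B(z,r)$.

For $0<\varepsilon\le r$, Green's formula expresses $g(x_0)$ as the average of $g$ over $B(x_0,\varepsilon)$ plus the integral of $-\Delta g$ against a nonnegative kernel. This kernel is an average of Dirichlet Green functions of balls centred at $x_0$. It is square integrable because $d\le3$, and by scaling its $L^2$ norm is $C\varepsilon^\nu$. As $-\Delta g\le C\eta_z^\nu f$, we get

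$$g(x_0)\le C\big((\varepsilon\eta_z)^{-d/2}+(\varepsilon\eta_z)^\nu\big)\|f\|.$$

The choice $\varepsilon=r/\eta_z$ gives $\|Sf\|_\infty\le Cr^{-d/2}\|f\|$.

The set $\{\eta\ge1\}$ is covered by at most $Cr^{-d}$ such balls. Split a function supported in this set into disjointly supported pieces, one for each ball. The Cauchy–Schwarz inequality gives $\|Sf\|_\infty\le Cr^{-d}\|f\|$. Adding the two parts proves the lemma. ∎

**Lemma 3.9.** *For $1\le j\le J$, as $t\to\infty$,*

$$\mathbb P(\|u_j\|_\infty>t)\le\exp\big(-(\gamma+o(1))(\log_jt)^2\big).$$

*Proof.* Fix $\varepsilon\in(0,1)$. By (8) and (22), for a sufficiently large constant $C_0$ the event

$$\|u_0\|_{C^{1/4}}\le C_0\log t,\qquad\bar u_0\ge-\tfrac2d(1-\varepsilon)\log t$$

fails with probability at most $\exp(-(\gamma(1-\varepsilon)^2+o(1))(\log t)^2)$. On this event, Lemmas 3.8 and 3.2 give

$$[S_1(u_0)]_\infty\le C(\log t)^{4d}t^{1-\varepsilon},\qquad\|S_1(u_0)\|_{L^2,H^2}\le Ct^C.$$

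Use (8) with $\alpha=0$ and a small $\theta>0$. The scale factor there is at most $Ct^{1-\varepsilon/2}$, so the conditional probability of $\|u_1\|_\infty>t$ is at most $2e^{-ct^\varepsilon}$. Letting $\varepsilon\to0$ proves the case $j=1$.

For $j\ge2$, choose $\delta>0$ such that $\|v\|_\infty\le\delta\log t$ implies $\|S_j(v)\|_{L^2,H^2}\le C\sqrt t$. By (8),

$$\mathbb P(\|u_j\|_\infty>t)\le\mathbb P(\|u_{j-1}\|_\infty>\delta\log t)+2e^{-ct}.$$

Since $\log_{j-1}(\delta\log t)\sim\log_jt$, the claim follows by induction. ∎

For the lower bound, we show that a single deviation of $\bar u_0$ is amplified exponentially by each further hyperprior layer, at a constant cost in probability.

**Lemma 3.10.** *Let $J\ge2$. There are $c,C>0$ such that, uniformly over deterministic orthogonal projections $\Pi$ of rank at most $(2n+1)^d$,*

$$\mathbb P\big(\|u_J-\Pi u_J\|\ge c,\ \|u_J\|\le C\big)\ge\exp\big(-(\gamma+o(1))(\log_Jn)^2\big).$$

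*Proof.* Choose $\omega\ge1$ with $\mathbb P(\operatorname{osc}u_0\le\omega)\ge1/2$. Let $v$ be deterministic with $\operatorname{osc}v\le\omega$, and put $\eta=e^{\bar v}$. Then $a\asymp\eta^2$ and $b\asymp\eta^\nu$, so $\|S\|\le C\eta^{-d/2}$.

*One amplification step.* The mean of $Sw$ is centred Gaussian with standard deviation $\|bR1\|$. Since $\int aR1=1$, this is at least $c_*\eta^{-d/2}$, with $c_*>0$ common to all layers.

The identity $-\Delta S=b-aS$ gives $\|Q_0S\|_{L^2,H^2}\le C\eta^\nu$. By (8), $\mathbb P(\operatorname{osc}Sw>1)\le1/20$ when $\eta$ is small. A standard normal variable exceeds $1$ with probability greater than $0.15$. Hence, for all sufficiently negative $\bar v$ and either choice of sign,

$$\mathbb P\big(\operatorname{osc}Sw\le1,\ \pm\overline{Sw}\ge c_*e^{-d\bar v/2}\big)\ge\tfrac1{10}.\tag{23}$$

*Iteration.* Start from the event

$$\operatorname{osc}u_0\le\omega,\qquad c_*e^{-d\bar u_0/2}\ge4\log_{J-1}n.$$

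By independence and (22), it has probability $\exp(-(\gamma+o(1))(\log_Jn)^2)$. Apply (23) conditionally to the layers $1,\dots,J-1$, with the positive sign for layer $J-1$ and the negative sign for the others.

If $1\le j\le J-2$ and $\bar u_j\le-4\log_{J-j}n$, then for large $n$

$$c_*e^{-d\bar u_j/2}\ge c_*(\log_{J-j-1}n)^2\ge4\log_{J-j-1}n.$$

At the cost of a factor $10^{-(J-1)}$ in probability, we thus obtain $\operatorname{osc}u_{J-1}\le1$ and $\bar u_{J-1}\ge4\log n$.

*The last layer.* On this event take $v=u_{J-1}$, so that $\eta\ge n^4$. The min–max principle gives

$$[S]_2^2\asymp\eta^{2\nu}\sum_k(\lambda_k+\eta^2)^{-2}\asymp1.$$

Given $\mathcal F_{J-1}$, the variable $\|u_J\|^2$ therefore has mean of order one, and its variance is at most $C\eta^{-d}$ by (7). The conditional mean of $\|\Pi u_J\|^2$ is at most $C(2n+1)^d\eta^{-d}\le Cn^{-3d}$. For suitable $c,C$ and large $n$, the event in the lemma thus has conditional probability at least $1/2$. ∎

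We call the model *tame* if $\kappa\in C^2$ and the functions $\kappa$, $1/\kappa$, $|\kappa'|$, $|\kappa''|$ grow at most polynomially. If $J\le1$, we also allow exponential growth.

**Theorem 3.11.** *Let $d\le3$.*

1. *If the model is tame, then $n^\nu\|u-u^n\|$ is bounded in $L^q(\mathbb P)$ for every $q<\infty$. All moments converge in (21), and $n^\nu\tau_n\to\mathbb E\,\Xi\in(0,\infty)$.*
2. *If $\kappa=\exp$ and $J\ge2$, then*
$$\lim_{n\to\infty}\frac{\log\tau_n}{(\log_Jn)^2}=-\frac{2\kappa_0^d}{d^2\beta_0}.$$

*Proof.* Let $M_n=\max_{-1\le j<J}\max(\|u_j\|_\infty,\|u_j^n\|_\infty)$. In the polynomial case, $K(M)$ can be chosen to grow polynomially. Then (8), (9) and induction over the layers bound every moment of $M_n$ uniformly in $n$. In the case $J\le1$, we can take $K(M)\le Ce^{CM}$, and $M_n$ has uniformly sub-Gaussian tails.

Split according to the integer $M$ with $M-1<M_n\le M$. By (14) and the Cauchy–Schwarz inequality,

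$$\mathbb E(n^\nu\|u-u^n\|)^q\le C\sum_{M\ge|u_{-1}|}K(M)^C\,\mathbb P(M_n>M-1)^{1/2}.\tag{24}$$

In both cases this is bounded in $n$. Part 1 now follows from Theorem 3.7 by uniform integrability.

For part 2, Lemma 3.3 gives $\tau_n\le\mathbb P(G_M^c)+Ce^{CM}n^{-\nu}$. Take $M=\delta\log n$, with $\delta$ so small that the second term is $O(n^{-\nu/2})$. By Lemma 3.9 and the Gaussian tail of $\|u_0\|_\infty$, the first term is at most $\exp(-(\gamma+o(1))(\log_Jn)^2)$. For $J\ge2$ this bound absorbs the second term.

Conversely, $\tau_n\ge\mathbb E\min(1,\|Q_nu_J\|)$, and Lemma 3.10 with $\Pi=P_n$ gives the matching lower bound. ∎

**Remark 2.** The slow rate comes from rare samples whose last layer has a length-scale below $1/n$. If $\gamma$ is large, they dominate $\tau_n$ only at very fine resolutions. The link $\kappa(t)=t+\sqrt{1+t^2}$ avoids the effect at every depth. It is tame, has range $(0,\infty)$, and agrees with $e^t$ to second order at the origin.

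## 4. Bayesian inference

As in [8], we observe finitely many functionals $\langle u_J,h_k\rangle$, with $h_k\in L^2$, in additive Gaussian noise with invertible covariance matrix $\Sigma$. For fixed data $y$ the likelihood is

$$\mathcal L(u)=\exp\Big(-\tfrac12\big|\Sigma^{-1/2}\big(y-(\langle u_J,h_k\rangle)_k\big)\big|^2\Big).$$

Let $\mu^y$ and $\mu_n^y$ be the probability measures with density proportional to $\mathcal L$ with respect to the laws of $u$ and $u^n$. The case of no observations, $\mathcal L=1$, gives the priors.

On $L^2(\mathbb T^d)^{J+1}$ we use the Wasserstein distance for the cost $\min(1,\|\cdot\|)$, which metrizes weak convergence:

$$W(\mu,\pi)=\sup\Big\{\Big|\int f\,d\mu-\int f\,d\pi\Big|:\ 0\le f\le1,\ \operatorname{Lip}f\le1\Big\}.$$

The limit $V$ in Theorem 3.7 depends on driving both systems with the same noises. When only laws are compared, a small rotation of the noise removes it.

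**Lemma 4.1.** *If the model is tame, there are random fields $\hat u^n$ with the law of $u^n$ such that $n^\nu\|P_nu-\hat u^n\|\to0$ in probability and $n^\nu\|u-\hat u^n\|$ is bounded in $L^2(\mathbb P)$.*

*Proof.* Put $\hat u_0^n=u_0^n=P_nu_0$. Suppose that $(\hat u_j^n)_{j<i}$ is $\mathcal F_{i-1}$-measurable, has the law of $(u_j^n)_{j<i}$, and satisfies $n^\nu\|P_nu_{i-1}-\hat u^n_{i-1}\|=o_P(1)$. Lemma 3.6 with $\tilde v=\hat u^n_{i-1}$ gives

$$n^\nu(P_nS-S_n)=Sg_n+o_P(1),\qquad g_n=\frac{b_i'(v)}{b_i(v)}X^n_{i-1}.$$

In particular, $[S-S_n]_2=o_P(1)$.

The operator $A_{n,m}=F_mg_n-g_nF_m$ is skew-adjoint, so $U_{n,m}=\exp(n^{-\nu}A_{n,m})$ is orthogonal. For fixed $m$, (3) gives $[A_{n,m}]_2=O_P(1)$, and (17) gives $[Sg_nF_m]_2\to0$. Therefore $n^\nu S_n(U_{n,m}-I)=SF_mg_n+o_P(1)$, and

$$n^\nu[P_nS-S_nU_{n,m}]_2\le[(I-F_m)S^*]_\infty\|g_n\|+o_P(1).\tag{25}$$

The operator $S^*=bR$ is compact from $L^2$ to $C(\mathbb T^d)$. Hence $[(I-F_m)S^*]_\infty\to0$ almost surely as $m\to\infty$.

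Let $U_n$ be the first minimizer of $[P_nS-S_nU]_2$ in the list $I,U_{n,1},\dots,U_{n,n}$, and put $\hat u_i^n=S_nU_nw_i$. Given $\mathcal F_{i-1}$, this field is centred Gaussian with covariance $S_nS_n^*$, so $(\hat u_j^n)_{j\le i}$ has the required law. By (25), $n^\nu[P_nS-S_nU_n]_2=o_P(1)$, and (7) completes the induction.

Because $I$ is in the list and $S_n$ maps into $H_n$, we also have $[S-S_nU_n]_2\le[S-S_n]_2$. The proofs of (14) and (24) use only the bound on this norm and estimates that concern each chain separately. They therefore apply to $\hat u^n$, which gives the moment bound. ∎

**Theorem 4.2.** *Let $d\le3$ and let the data $y$ be arbitrary.*

1. *If the model is tame, then*
$$\lim_{n\to\infty}n^\nu W(\mu^y,\mu_n^y)=\lim_{n\to\infty}n^\nu\inf_\pi W(\mu^y,\pi)=\int\Theta\,d\mu^y\in(0,\infty),$$
*where the infimum is over all probability measures on $H_n^{J+1}$.*
2. *If $\kappa=\exp$ and $J\ge2$, then*
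$$W(\mu^y,\mu_n^y)=\exp\big(-(\gamma+o(1))(\log_Jn)^2\big).$$
*The lower bound also holds with $\mu_n^y$ replaced by any probability measure under which the last layer lies in a fixed linear subspace of dimension at most $(2n+1)^d$.*

*Proof.* Let $\hat u$ have the law of $u^n$, and put $Z=\mathbb E\mathcal L(u)$ and $Z_n=\mathbb E\mathcal L(\hat u)$. For admissible $f$,

$$\int f\,d\mu^y-\int f\,d\mu_n^y=\frac1Z\mathbb E\big[\mathcal L(u)(f(u)-f(\hat u))\big]+\mathbb E\Big[f(\hat u)\Big(\frac{\mathcal L(u)}Z-\frac{\mathcal L(\hat u)}{Z_n}\Big)\Big].$$

Since $|Z-Z_n|\le\mathbb E|\mathcal L(u)-\mathcal L(\hat u)|$, it follows that

$$W(\mu^y,\mu_n^y)\le\frac1Z\mathbb E\big[\mathcal L(u)\min(1,\|u-\hat u\|)\big]+\frac2Z\mathbb E|\mathcal L(u)-\mathcal L(\hat u)|.\tag{26}$$

For part 1, take $\hat u=\hat u^n$ from Lemma 4.1. By Lemma 3.4 and uniform integrability, $n^\nu\|u-\hat u^n\|\to\Theta(u)$ in $L^1(\mathbb P)$. The likelihood is a Lipschitz function of the observed functionals, so

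$$n^\nu|\mathcal L(u)-\mathcal L(\hat u^n)|\le Cn^\nu\|P_nu-\hat u^n\|+C\|X_J^n\|\max_k\|Q_nh_k\|\longrightarrow0$$

in $L^1(\mathbb P)$. Thus (26) gives $\limsup n^\nu W(\mu^y,\mu_n^y)\le\int\Theta\,d\mu^y$.

The admissible function $f(u)=\min(1,\|Q_nu\|)$ vanishes on $H_n^{J+1}$. Hence $\inf_\pi W(\mu^y,\pi)\ge\int f\,d\mu^y$. Lemma 3.4 and Fatou's lemma give the matching lower bound.

For part 2, (26) with $\hat u=u^n$ gives $W(\mu^y,\mu_n^y)\le C\tau_n$, and Theorem 3.11 applies. For the lower bound, let $\Pi$ project onto the given subspace and test with $f(u)=\min(1,\|u_J-\Pi u_J\|)$. On the event of Lemma 3.10, both $f$ and $\mathcal L$ are bounded below by positive constants independent of $n$. ∎

## 5. Conclusion

We have strengthened the convergence theorem of [8] to almost sure convergence in Hölder norms without growth conditions. For $C^2$ links we have found the exact order and the limit distribution of the $L^2$ error. For tame models, the Galerkin posterior is asymptotically as close to the true posterior as any measure on the Galerkin space. For the exponential link with at least two hyperprior layers, the distance decays at an iterated-logarithmic rate, and no other linear space of the same dimension improves the exponent.

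The results concern the Galerkin system (4) with exact integrals and a fixed number of layers. They do not cover quadrature, further truncation of the multiplication matrices, or Markov chain error. The slow rate is measured in the $L^2$ metric, and its proof uses the constant mode of the torus. Other boundary conditions, fractional powers of the operator, and rates for posterior expectations of fixed smooth functionals remain to be studied.
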